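# The optimal iteration exponent of the parameterized SHSS method with variable positive shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far step-dependent parameters can accelerate the parameterized single-step Hermitian and skew-Hermitian splitting (P-SHSS) method for $(W+\mathrm iT)x=b$. Here $W$ is positive definite with condition number at most $\kappa$, $T$ may be indefinite, and $\rho(W^{-1}T)\le\tau$ for a fixed $\tau>1$. The shifts are positive, and the rotations keep the Hermitian part positive definite. Let $s\in(0,1)$ solve $\tau^s\cos(\pi s/2)=1$. We construct a system on which every such parameter sequence needs at least a constant multiple of $\kappa^s$ steps per digit. In exact arithmetic, explicit shifts attain this bound on the whole class up to factors logarithmic in $\kappa$, with no commutativity assumption. The best constant parameters give the exponent $1$.

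*Keywords:* Complex symmetric linear system; Single-step HSS iteration; Variable parameters; Lower bound; Convergence analysis

## 1. Introduction

Discretized differential equations with complex coefficients often take the form

$$Ax\equiv(W+\mathrm iT)x=b,\tag{1.1}$$

where $W$ and $T$ are real symmetric matrices. We assume that $W$ is positive definite and scale the system so that

$$I\preceq W\preceq\kappa I,\qquad-\tau W\preceq T\preceq\tau W.\tag{1.2}$$

Throughout, $\tau>1$ is fixed and $\kappa\ge3$.

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [1] solves two shifted systems per step. The single-step HSS (SHSS) method of Li and Wu [2] keeps only the Hermitian one; see also [3]. Zeng and Ma [4] obtained the P-SHSS method by applying SHSS to $(\omega-\mathrm i)Ax=(\omega-\mathrm i)b$. Li and Ma [5] studied a related variant that covers singular systems. We let both parameters of P-SHSS change at every step.

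**Algorithm 1.1.** The nonstationary P-SHSS iteration method.

Starting from $x^{(0)}$, for $k=1,2,\dots$ choose $\alpha_k>0$ and $t_k\in\mathbb R$ with $W+t_kT\succ0$, and solve

$$(\alpha_kI+W+t_kT)x^{(k)}=\big(\alpha_kI-\mathrm i(T-t_kW)\big)x^{(k-1)}+(1-\mathrm it_k)b.$$

The choice $t_k=1/\omega$, $\alpha_k=\alpha/\omega$ is P-SHSS, and $t_k=0$ is SHSS with variable shifts.

For constant parameters, the optimized convergence bound in [2,4] is $\tilde\sigma/(\tilde\lambda^2+\tilde\sigma^2)^{1/2}$, where $\tilde\lambda=\lambda_{\min}(W+tT)$ and $\tilde\sigma=\|T-tW\|$. On the class (1.2), it guarantees one digit in $O(\kappa^2)$ steps. An elementary argument shows that the true order for constant parameters, measured by the spectral radius, is $\kappa$ (Theorem 2.3).

Our main result gives the order for variable parameters. Let $s=s(\tau)$ be the root in $(0,1)$ of

$$\tau^s\cos\frac{\pi s}{2}=1.\tag{1.3}$$

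For example, $s(2)=1/2$. For $0<\varepsilon\le1/2$, let $N$ be the least number of steps in which one parameter sequence reduces every initial error by the factor $\varepsilon$, in exact arithmetic, for all systems satisfying (1.2). We prove that

$$c\,\kappa^s\ln\frac1\varepsilon\;\le\;N\;\le\;C\,\kappa^s\ln\kappa\,\Big(\ln^4\kappa+\ln\frac1\varepsilon\Big),\tag{1.4}$$

where $c,C>0$ depend only on $\tau$. The lower bound comes from a single system and a single initial guess, so it also applies to adaptive parameter rules. For commuting $W$ and $T$, it is sharp up to a constant factor.

That system has an indefinite $T$. If $T\succeq0$, as assumed in [4], then (1.4) remains true for SHSS, while one fixed rotation gives $O(\ln(\kappa/\varepsilon))$ steps. This determines, up to logarithms, the worst-case gain from the parameter $\omega$. Theorem 2.4 of [4] compares the two methods only through upper bounds.

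Acceleration by variable parameters goes back to Chebyshev steps [6] and ADI shifts [7], and the silver step sizes [8] are a recent instance. The classical ADI analysis needs commuting matrices. Numerical-range arguments treat noncommuting or nonnormal problems with constant steps, for implicit–explicit schemes [9] and for the rotated Richardson iteration [10]. Our sequence uses many shifts for which the stationary method diverges, so we estimate the whole product through its generating function. The local argument at a maximum point is borrowed from Wiman–Valiron theory [11]. The lower bound averages a logarithmic potential, a standard device in rational approximation. To our knowledge, both bounds in (1.4) are new.

These results concern Algorithm 1.1 only. Other modifications, such as a matrix shift $\alpha W$ [3] or Krylov acceleration with the preconditioner $W$ [12], have rates independent of $\kappa$ under (1.2).

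Section 2 contains the proofs. Section 3 evaluates the exponent and gives two examples, and Section 4 concludes.

## 2. Convergence analysis

Let $e^{(k)}=x^{(k)}-A^{-1}b$, and let $\|\cdot\|$ be the Euclidean norm. The letters $c$ and $C$ denote positive constants that depend only on $\tau$ and may change from line to line. Numbered constants stay fixed.

Equation (1.3) reads $\ln\tau=-s^{-1}\ln\cos(\pi s/2)$. The right side is a power series with nonnegative coefficients. It starts with $\pi^2s/8$ and tends to infinity as $s\to1$. Hence $s(\tau)$ is well defined, and

$$0<\frac{ds}{d\ln\tau}<1.\tag{2.1}$$

On the scalar systems $W=h$, $T=\pm\tau h$, a step with parameters $(\alpha,t)$ multiplies the error by numbers $m_\pm$. If $|t|\tau<1$, then $\ln|m_+m_-|=f_t(h/\alpha)$, where

$$f_t(x)=\sum_\pm\Big[\tfrac12\ln\big(1+(\tau\mp t)^2x^2\big)-\ln\big(1+(1\pm t\tau)x\big)\Big].$$

For $x>0$, this formula gives

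$$-2x\le f_t(x)\le2\ln(1+2\tau x),\qquad|xf_t'(x)|\le2.\tag{2.2}$$

**Lemma 2.1.** *If $|t|\tau<1$ and $0<x_1<x_2$, then*

$$\int_{x_1}^{x_2}f_t(x)x^{-s-1}dx\ge-Cx_2^{-s}.$$

**Proof.** By symmetry, let $t\ge0$. Put

$$d=1-t^2\tau^2,\qquad q_1=2(\tau^2+t^2)-4-2d,\qquad q_2=(\tau^2-t^2)^2-d^2.$$

Expanding $e^{2f_t}-1$ shows that $f_t(x)$ has the sign of

$$x\,\frac{q_1+q_2x^2}{1+dx^2}-4.$$

Since $\tau^2+t^2-d=2-2d+(\tau^2-1)(1-t^2)\ge2-2d\ge0$, we have

$$q_2-q_1d=(\tau^2+t^2-d)^2+8d-4\ge4d^2>0.$$

The fraction therefore increases with $x$, and $f_t$ stays nonnegative once it is nonnegative. If $f_t(x_1)\ge0$, there is nothing to prove. Otherwise $f_t<0$ on $(0,x_1]$, and it suffices to bound the integral over $(0,x_2)$.

For $a\notin(-\infty,0]$, we have $\int_0^\infty\ln(1+ax)x^{-s-1}dx=\pi a^s/(s\sin\pi s)$. Apply this with $a=\mathrm i(\tau\mp t)$ and $a=1\pm t\tau$, take real parts, and use (1.3). With $\chi(y)=(1+y)^s+(1-y)^s$, we obtain

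$$\int_0^\infty f_t(x)x^{-s-1}dx=\frac{\pi}{s\sin\pi s}\big(\chi(t/\tau)-\chi(t\tau)\big)\ge0,\tag{2.3}$$

because $\chi$ is strictly decreasing on $[0,1]$.

*Case 1: $t\tau\le1/2$.* Then $f_t\le C$ on $(0,\infty)$. Subtracting the integral over $(x_2,\infty)$ from (2.3) gives the claim.

*Case 2: $1/2<t\tau<1$.* Then the integral (2.3) is at least some $c>0$. By (2.2), the integral over $(0,x_2)$ is nonnegative once $x_2$ exceeds a constant. For smaller $x_2$, it is at least $-2x_2^{1-s}/(1-s)\ge-Cx_2^{-s}$. □

The next theorem gives a system that is hard for all parameter sequences at once.

**Theorem 2.2.** *Let $n=\lceil\kappa^s\ln\kappa\rceil$, $h_j=\kappa^{j/n}$ and $\pi_j=(h_{j-1}^{-s}-h_j^{-s})/(1-\kappa^{-s})$. Define*

$$W=\bigoplus_{j=1}^nh_j\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad T=\bigoplus_{j=1}^n\tau h_j\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad e^{(0)}=\bigoplus_{j=1}^n\sqrt{\frac{\pi_j}{2}}\begin{pmatrix}1\\1\end{pmatrix}.$$

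*Then (1.2) holds, and every run of Algorithm 1.1 with this initial error satisfies*

$$\|e^{(k)}\|\ge\exp(-Ck\kappa^{-s})\,\|e^{(0)}\|\qquad(k\ge0).$$

**Proof.** Condition (1.2) is clear, and $W+tT\succ0$ means $|t|\tau<1$. The $\pi_j$ sum to one. By (2.2), $f_t(h/\alpha)$ varies by at most $2\kappa^{-s}$ for $h\in[h_{j-1},h_j]$. Hence, for all admissible $(\alpha,t)$,

$$\sum_j\pi_jf_t(h_j/\alpha)\ge\frac{s\,\alpha^{-s}}{1-\kappa^{-s}}\int_{1/\alpha}^{\kappa/\alpha}f_t(x)x^{-s-1}dx-2\kappa^{-s}\ge-C\kappa^{-s}$$

by Lemma 2.1. Jensen's inequality now gives

$$\ln\|e^{(k)}\|^2\ge\sum_{l=1}^k\sum_j\pi_jf_{t_l}(h_j/\alpha_l)\ge-Ck\kappa^{-s}.\qquad\square$$

Before turning to the general upper bound, we treat constant parameters and commuting matrices.

**Theorem 2.3.**

(i) *Under (1.2), the constant parameters $t=0$, $\alpha=\tau^2\kappa$ give spectral radius at most $e^{-c/\kappa}$. On the system of Theorem 2.2, all admissible constant parameters give spectral radius at least $e^{-C/\kappa}$.*

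(ii) *For $0<\varepsilon\le1/2$, there is a sequence of at most $C\kappa^s\ln(1/\varepsilon)$ shifts which, with $t_k=0$, reduces the error by the factor $\varepsilon$ whenever (1.2) holds and $WT=TW$.*

**Proof.** (i) Let $\lambda$ be an eigenvalue of the iteration matrix with unit eigenvector $y$, and put $h=y^*Wy$. For $t=0$ and $\alpha=\tau^2\kappa$,

$$|\lambda|^2\le\frac{\alpha^2+\tau^2h^2}{(\alpha+h)^2}\le\frac{\alpha}{\alpha+h}\le e^{-ch/\kappa}.\tag{2.4}$$

For the second statement, we may assume that the spectral radius $\rho$ is below one. Then $f_t(\kappa/\alpha)<0$. Since

$$e^{f_t(x)}\ge\frac{(\tau^2-t^2)x^2}{1+2x+dx^2},\qquad\tau^2-t^2-d\ge\tau^2-1,$$

this forces $\alpha\ge c\kappa$. As $h_1\le e$, we get $\rho^2\ge e^{f_t(h_1/\alpha)}\ge e^{-C/\kappa}$.

(ii) Consider a common eigenvector with $W$-eigenvalue $h$. One step multiplies its modulus by at most $e^{F(h/\alpha)}$, where $F=f_0/2$. The function $F$ has bounded variation, satisfies $F(x)\ge-x$, and tends to $\ln\tau$ at infinity. Fix $a\in(0,1]$ such that $F\ge\frac12\ln\tau$ on $[1/a,\infty)$.

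For a positive integer $m$, set $\alpha(v)=a(v/m)^{1/s}$ and $K=\lceil m(\kappa/a)^s\rceil$. By (2.3) with $t=0$, we have $\int_0^\infty F(h/\alpha(v))\,dv=0$. Removing the intervals $(0,m)$ and $(K,\infty)$ gives

$$\sum_{k=m+1}^KF\big(h/\alpha(k)\big)\le C-\frac m2\ln\tau+\frac{CKh}{\kappa}.$$

By (2.4), $O(K)$ further steps with shift $\tau^2\kappa$ cancel the last term. Now take $m=\lceil C\ln(1/\varepsilon)\rceil$. □

We now drop commutativity. Denote

$$\delta=\frac1{\ln\kappa},\qquad\tau_1=\tau e^{\delta},\qquad\tau_2=\tau e^{2\delta},\qquad\sigma=s(\tau_2).$$

Then $\delta<1$ and $s<\sigma\le s(e^2\tau)<1$. Moreover, $\kappa^\sigma\le e^2\kappa^s$ by (2.1). For a positive integer $m$, we use the parameters

$$t_k=0,\qquad\alpha_k=\Big[\frac1{\tau^2\kappa}+\Big(1+\frac km\Big)^{-1/\sigma}\Big]^{-1}.\tag{2.5}$$

Thus $1/\alpha_k=\beta(k)$, where

$$\beta(\zeta)=\beta_\infty+p(\zeta),\qquad\beta_\infty=\frac1{\tau^2\kappa},\qquad p(\zeta)=\Big(1+\frac\zeta m\Big)^{-1/\sigma}.$$

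For $\operatorname{Re}\zeta\ge0$, we have $p(\zeta)=\int_0^\infty e^{-\zeta v}d\mu(v)$, with the probability measure

$$d\mu(v)=\frac{m^{1/\sigma}}{\Gamma(1/\sigma)}\,v^{1/\sigma-1}e^{-mv}\,dv.$$

Equation (1.3) enters the upper bound through a curve joining $1$ to $\mathrm i\tau_2$. Let $\mathcal D$ be the open half-disc with diameter $[1,\mathrm i\tau_2]$ on the side away from the origin. The map $R(\nu)=(\mathrm i\tau_2-\nu)/(\nu-1)$ sends $\mathcal D$ onto the open first quadrant. Write $\psi(\nu)=\arg R(\nu)\in(0,\pi/2)$.

**Lemma 2.4.** *There is a continuous function $g_0$ on $[0,\pi/2]$, smooth in the interior, with $g_0(0)=0$ and $g_0(\pi/2)=\ln\tau_2$, such that*

$$\nu_0(\theta):=e^{g_0(\theta)+\mathrm i\theta}\in\mathcal D,\qquad g_0'(\theta)=\tan\big(\sigma\psi(\nu_0(\theta))\big)\qquad(0<\theta<\pi/2).$$

**Proof.** Define $V(\nu)=\operatorname{Re}\int_1^\nu R(z)^\sigma\,dz/z$. It is continuous on $\overline{\mathcal D}$ because $\sigma<1$. Integrating along the diameter, with $R$ as the variable, gives

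$$V(\mathrm i\tau_2)=\operatorname{Re}\int_0^\infty R^\sigma\Big(\frac1{R+1}-\frac1{R+\mathrm i\tau_2}\Big)dR=\frac{\pi\big(\tau_2^\sigma\cos(\pi\sigma/2)-1\big)}{\sin\pi\sigma}=0=V(1).$$

In the coordinates $\nu=e^{u+\mathrm i\theta}$,

$$dV=|R|^\sigma\big(\cos(\sigma\psi)\,du-\sin(\sigma\psi)\,d\theta\big).\tag{2.6}$$

Along the diameter, $\psi=0$, and $u$ first decreases and then increases. Hence $V<0$ between its endpoints.

Along the semicircle, $\psi=\pi/2$ and $du/d\theta=\tan(\arctan\tau_2-\theta)$. So $dV/d\theta$ is a positive multiple of a strictly decreasing function. Its integral is zero, and hence $V>0$ between the endpoints.

Finally, $\partial V/\partial u>0$ in $\mathcal D$. Each ray with $0<\theta<\pi/2$ therefore contains exactly one zero $e^{g_0(\theta)+\mathrm i\theta}$ of $V$ in $\mathcal D$. The implicit function theorem and (2.6) give the formula for $g_0'$. The endpoint values follow because the zero lies between the diameter and the semicircle. □

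Let $\theta_1\in(0,\pi/2)$ satisfy $g_0(\theta_1)=\ln\tau_1$. Define the even $2\pi$-periodic function $g$ by

$$g(\theta)=g_0(\min\{|\theta|,\theta_1\})\qquad(|\theta|\le\pi),$$

and set $g'=0$ at its corners. Then $|g'|\le C$ and $g(\theta)\le C|\theta|$. For $w=u+\mathrm i\theta$, denote

$$\Omega=\{w:u>g(\theta)\},\qquad D(w)=u^2-g(\theta)^2,\qquad\ell(w)=2\big(u+\mathrm ig(\theta)g'(\theta)\big).$$

Also put

$$B=W^{-1},\qquad J=W^{-1/2}TW^{-1/2},\qquad Q(w)=I+\mathrm ie^{-w}J.$$

By (1.2), $\kappa^{-1}I\preceq B\preceq I$ and $\|J\|\le\tau$.

**Lemma 2.5.** *There is a constant $C_1\ge1$ such that the following hold for every $w\in\Omega$.*

(i) *For all $z\in\mathbb C$, $\;D(w+z)\ge D(w)+\operatorname{Re}(\ell(w)z)-C_1\delta^{-1}|z|^2$.*

(ii) *Let $\zeta$ be a positive multiple of $\ell(w)$, and let $\xi=\operatorname{Re}\zeta$. Then $|\zeta|\le C\xi$, and for every vector $y$,*

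$$\big\|\big[(1-e^{-w})B+\beta(\zeta)Q(w)\big]y\big\|\ge c\,\delta\,e^{-u}\big(\beta_\infty+p(\xi)\big)\|y\|.$$

**Proof.** (i) For $0<\theta<\theta_1$, differentiating the equation for $g_0'$ gives

$$|g''|\le C\big(|\nu_0-1|^{-1}+|\mathrm i\tau_2-\nu_0|^{-1}\big).$$

Here $g\le|\nu_0|-1\le|\nu_0-1|$ and $|\mathrm i\tau_2-\nu_0|\ge\tau_2-\tau_1\ge\delta$. Thus $(g^2)''\le C/\delta$ away from the corners. The derivative of $g^2$ is continuous at $0$ and jumps downward at $\pm\theta_1$. So $g^2-C_1\theta^2/\delta$ is concave for a suitable $C_1$, which gives (i).

(ii) By conjugation symmetry of the scalar estimates below, we may assume $0\le\theta\le\pi$. Since $u>g$, we have $0\le\arg\zeta\le\arctan g'$. This gives $|\zeta|\le C\xi$ and $|p(\zeta)|\ge c\,p(\xi)$.

If $0<\theta<\theta_1$, Lemma 2.4 shows that the arguments of $p(\zeta)$ and $\beta(\zeta)$ lie in $[-\psi(\nu_0),0]$. For the other $\theta$, both numbers are positive. In all cases, $|\beta(\zeta)|\ge c(\beta_\infty+p(\xi))$.

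Put $\nu=e^w$ and $a=-\arg\beta(\zeta)$. On a unit vector, the quadratic form of the matrix in (ii) equals $\beta(\zeta)\nu^{-1}Z$, where

$$Z=\nu+\lambda e^{\mathrm ia}(\nu-1)+\mathrm i\gamma,\qquad\lambda\ge0,\quad-\tau\le\gamma\le\tau.$$

It suffices to prove that $|Z|\ge\delta/2$.

*Case 1: $\theta=0$.* Then $a=0$ and $\nu>1$, so $\operatorname{Re}Z\ge1$.

*Case 2: $\theta\ge\theta_1$.* Then $a=0$ and $|\nu|\ge\tau_1$, so $|Z|\ge(1+\lambda)\tau_1-\lambda-\tau\ge\delta$.

*Case 3: $0<\theta<\theta_1$.* Since $\nu/\nu_0>1$, the argument of $\nu-1$ lies between $\theta$ and $\arg(\nu_0-1)$. Rotating by $a\in[0,\psi(\nu_0)]$ shows that $e^{\mathrm ia}(\nu-1)$ lies in the convex cone spanned by $\nu_0$ and $\mathrm i\tau_2-\nu_0$.

Let $\Lambda:\mathbb C\to\mathbb R$ be the real-linear functional with $\Lambda(\nu_0)=\Lambda(\mathrm i\tau_2)=1$. It is nonnegative on this cone, so

$$\Lambda(Z)\ge1-\tau/\tau_2=1-e^{-2\delta}.$$

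We have $\Lambda(\mathrm i)=1/\tau_2$. Also $0<\Lambda(1)<1$, because $\operatorname{Im}\nu_0<\tau_2$ and $\nu_0$ lies beyond the diameter. Hence $|Z|\ge(1-e^{-2\delta})/\sqrt2\ge\delta/2$. □

We next separate a scalar decay factor from the error. Let $0<\eta\le1/3$, normalize $\|W^{1/2}e^{(0)}\|=1$, and write

$$W^{1/2}e^{(k)}=y_k\prod_{j=1}^k\big(1-\eta p(j)\big).\tag{2.7}$$

Algorithm 1.1 with (2.5) becomes

$$\big(1-\eta p(k)\big)\big(B+\beta(k)I\big)y_k=\big(B-\mathrm i\beta(k)J\big)y_{k-1}.$$

In particular, $\|y_k\|\le(4\tau)^k$. The generating function

$$Y(w)=\sum_{k\ge0}y_ke^{-kw}$$

therefore satisfies $\|Y(w)\|\le2$ for $u\ge u_0:=\ln(8\tau)$. Summing the recurrence gives, in this half-plane,

$$\begin{aligned}P(w)Y(w)+\int Q(w+v)Y(w+v)\,d\mu(v)={}&r_0+\eta(B+\beta_\infty I)\int Y(w+v)\,d\mu(v)\\&+\eta\int Y(w+v)\,d(\mu*\mu)(v).\end{aligned}\tag{2.8}$$

Here $P(w)=(1-e^{-w})B+\beta_\infty Q(w)$, and $r_0=(1-\eta)(B+\beta(0)I)y_0$ has norm at most $3$.

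**Lemma 2.6.** *The function $Y$ extends to a bounded, continuous, $2\pi\mathrm i$-periodic solution of (2.8) on $\overline\Omega$, analytic in $\Omega$. There is a number $L$ with $m\le L\le Cm\kappa^s$ such that*

$$\|y_k\|\le C\kappa\,\mathcal N\quad\text{for }k\ge CL,\qquad\text{where }\mathcal N=\sup_{u\ge g(\theta)+1/L}\|Y(w)\|.$$

**Proof.** We first invert $P$. With $z=e^{-w}$, the quadratic form of $P(w)/\beta_\infty$ on a unit vector is

$$\varphi(z)=(1-z)(\lambda-\mathrm i\gamma)+1+\mathrm i\gamma,\qquad\lambda\ge\tau^2,\quad|\gamma|\le\tau.$$

For $|z|\le1$, we have $|\varphi(z)|\ge\lambda+1-\sqrt{\lambda^2+\tau^2}\ge1/2$. For $|z_0|=1$, it follows that

$$|1-z_0|\,|\lambda-\mathrm i\gamma|\le|\varphi(z_0)|+2\tau\le5\tau|\varphi(z_0)|.$$

Thus $|\varphi(z)|\ge1/4$ whenever $|z-z_0|\le|1-z_0|/(10\tau)$.

Choose $c_0>0$ so that $e^{c_0|\theta|}-1\le|1-e^{\mathrm i\theta}|/(10\tau)$ for $|\theta|\le\pi$. Let $\Omega'\supset\overline\Omega$ be the periodic extension of $\{u\ge-c_0|\theta|,\ |\theta|\le\pi\}$. Then $\|P(w)^{-1}\|\le4\tau^2\kappa$ on $\Omega'$.

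Write (2.8) as $Y=P^{-1}r_0+\mathcal VY$. On $\Omega'$, the linear operator $\mathcal V$ satisfies

$$\|(\mathcal VX)(w)\|\le C_2\kappa\int\|X(w+v)\|\,d(\mu+\mu*\mu)(v)$$

with some $C_2\ge1$. Set $L=m(4C_2\kappa)^\sigma$. Then

$$C_2\kappa\int e^{-Lv}\,d(\mu+\mu*\mu)(v)=C_2\kappa\big(p(L)+p(L)^2\big)\le\tfrac12.\tag{2.9}$$

So $\mathcal V$ is a contraction in the norm $\sup e^{Lu}\|X(w)\|$ on periodic functions that are continuous on $\Omega'$ and analytic inside. The same is true on the half-plane $u\ge u_0$.

Let $Y_L=\sum_{k\le L}y_ke^{-kw}$ and $X_0=P^{-1}r_0+\mathcal VY_L-Y_L$. The function $X_0$ is bounded on $\Omega'$. For $u\ge u_0$, it equals $(I-\mathcal V)(Y-Y_L)=O(e^{-Lu})$, so its weighted norm is finite. Hence $Y_L+(I-\mathcal V)^{-1}X_0$ is a bounded solution of (2.8) on $\Omega'$. By uniqueness on the half-plane, it extends $Y$.

Now fix $\theta\in[-\pi,\pi]$ and put $u_*=g(\theta)+1/L$. Let $S$ be the maximum of $e^{L(u-u_*)}\|Y(u+\mathrm i\theta)\|$ over $-c_0|\theta|\le u\le u_*$. On the whole horizontal half-line,

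$$\|Y(u+\mathrm i\theta)\|\le\mathcal N+Se^{L(u_*-u)}.$$

Note that $\mathcal N\ge\|y_0\|=1$. Inserting this bound in $Y=P^{-1}r_0+\mathcal VY$ and using (2.9) gives $S\le C\kappa\mathcal N+S/2$.

Therefore $\|Y(w)\|\le C\kappa\mathcal Ne^{CL|\theta|}$ on the contour $w=-c_0|\theta|+\mathrm i\theta$, $|\theta|\le\pi$. By Cauchy's theorem and periodicity,

$$y_k=\frac1{2\pi\mathrm i}\int Y(w)e^{kw}\,dw$$

along this contour. Since $|e^{kw}|=e^{-c_0k|\theta|}$ there, the claim follows. □

The main step is to bound $\mathcal N$. Near a weighted maximum, $Y$ behaves like a fixed vector times a scalar exponential. This reduces (2.8) to the single matrix in Lemma 2.5(ii).

**Lemma 2.7.** *There is a constant $c_1\in(0,1/3]$ such that, for $\eta=c_1\delta$ and $m\ge1/\eta$,*

$$\mathcal N\le(m\kappa)^{C\delta^{-3}}.$$

**Proof.** Put $M=C_1/(\delta\eta^2)$ and $q=2+1/s$. Then $M\ge\eta^{-2}\ge9$, and we require $c_1$ to be small enough that $M\ge q$. The constants in (2.10)–(2.13) do not depend on $c_1$.

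On $\overline\Omega$, consider

$$\Phi(w)=\|Y(w)\|\,\min\{D(w),2u_0^2\}^M.$$

Suppose that $\sup\Phi>2(2u_0^2)^M$. Then the supremum is attained at a point $w$ with $g(\theta)<u<u_0$, where $D(w)<u_0^2$. At this point, set

$$\zeta=\frac{M\ell(w)}{D(w)},\qquad\xi=\operatorname{Re}\zeta.$$

*Step 1: behavior near $w$.* Let $|\zeta z|\le1/\eta$. Lemma 2.5(i) and the inequality $D(w)\le|\ell(w)|^2/4$ give

$$\frac{D(w+z)}{D(w)}\ge1+x,\qquad x=\frac{\operatorname{Re}(\zeta z)-1/4}{M},\qquad|x|\le\frac{13}{12\sqrt M}<\frac12.$$

In particular, $D>0$ on this disc, so the disc lies in $\Omega$. By maximality and the inequality $\ln(1+x)\ge x-x^2$,

$$\|Y(w+z)\|\le(1+x)^{-M}\|Y(w)\|\le5e^{-\operatorname{Re}(\zeta z)}\|Y(w)\|.$$

Schwarz's lemma now yields

$$\|e^{\zeta z}Y(w+z)-Y(w)\|\le6\eta|\zeta z|\,\|Y(w)\|\qquad(|\zeta z|\le1/\eta).\tag{2.10}$$

*Step 2: behavior to the right of $w$.* For $v\ge0$, put $E(v)=(1+\xi v/q)^{-q}$. Then $e^{-\xi v}\le(1+\xi v/M)^{-M}\le E(v)$. We claim that

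$$\begin{aligned}\|Y(w+v)\|&\le E(v)\|Y(w)\|+2,\\\|Y(w+v)-e^{-\zeta v}Y(w)\|&\le6\eta|\zeta|v\,E(v)\|Y(w)\|+2.\end{aligned}\tag{2.11}$$

Indeed, $D(w+v)\ge D(w)(1+\xi v/M)$. If $D(w+v)\le2u_0^2$, the first inequality follows from maximality. Otherwise $u+v>u_0$ and $\|Y(w+v)\|\le2$. The second inequality follows from (2.10) when $\eta|\zeta|v\le1$, and from the first when $\eta|\zeta|v>1$.

We also have

$$\int(1+\xi v+mv)E(v)\,d\mu(v)\le C\,p(\xi).\tag{2.12}$$

For $\xi\le m$, this follows from $\int mv\,d\mu=1/\sigma$ and $p(\xi)\ge2^{-1/s}$. For $\xi>m$, drop the factor $e^{-mv}$ from $d\mu$ and rescale $v$ by $\xi$. Since $q-1/\sigma\ge2$, the integral is at most $C(m/\xi)^{1/\sigma}\le Cp(\xi)$.

*Step 3: evaluation of (2.8).* Write

$$\begin{aligned}Q(w+v)Y(w+v)-e^{-\zeta v}Q(w)Y(w)={}&\big(Q(w+v)-Q(w)\big)Y(w+v)\\&+Q(w)\big(Y(w+v)-e^{-\zeta v}Y(w)\big).\end{aligned}$$

Here $\|Q(w)\|\le1+\tau$, $\|Q(w+v)-Q(w)\|\le\tau v\le\tau\eta mv$ and $|\zeta|\le C\xi$. By (2.11) and (2.12), the integral on the left of (2.8) differs from $p(\zeta)Q(w)Y(w)$ by at most $C+C\eta p(\xi)\|Y(w)\|$.

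The right side of (2.8) obeys the same bound. For its last term, we use $\int E\,d(\mu*\mu)\le\int E\,d\mu$, which holds because $E$ decreases. Lemma 2.5(ii) and $u<u_0$ therefore give

$$c\,\delta\big(\beta_\infty+p(\xi)\big)\|Y(w)\|\le C+C\eta\,p(\xi)\|Y(w)\|.\tag{2.13}$$

Fix $c_1$ small enough to absorb the last term on the left. Then $\|Y(w)\|\le C\kappa/\delta$.

Thus $\sup\Phi\le C\kappa\delta^{-1}(2u_0^2)^M$, and this also holds if our supposition on $\sup\Phi$ fails. Since $D\ge L^{-2}$ for $u\ge g(\theta)+1/L$, we conclude that

$$\mathcal N\le C\kappa\delta^{-1}(2u_0^2L^2)^M\le(m\kappa)^{C\delta^{-3}}.\qquad\square$$

We can now show that the exponent in Theorem 2.2 is attained on the whole class.

**Theorem 2.8.** *There are constants $C_3$ and $C_4$, depending only on $\tau$, with the following property. Let $0<\varepsilon\le1/2$, and use the parameters (2.5) with*

$$m=\Big\lceil C_3\ln\kappa\,\Big(\ln^4\kappa+\ln\frac1\varepsilon\Big)\Big\rceil.$$

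*Then, in exact arithmetic, for every system satisfying (1.2) and every initial guess,*

$$\|e^{(k)}\|\le\varepsilon\|e^{(0)}\|\qquad\text{for all }k\ge C_4m\kappa^s.$$

**Proof.** Take $\eta=c_1\delta$ and $C_3\ge1/c_1$. For $k\ge m$, the product in (2.7) is at most $\exp(-2^{-1/s}\eta m)$. Lemmas 2.6 and 2.7, together with $I\preceq W\preceq\kappa I$, give

$$\|e^{(k)}\|\le\exp\big(C\delta^{-3}\ln(m\kappa)-c\,\delta m\big)\|e^{(0)}\|\qquad(k\ge C_4m\kappa^s).$$

Since $m\ge C_3\delta^{-5}$ and $\ln(m\kappa)/m$ decreases with $m$,

$$\frac{\delta^{-3}\ln(m\kappa)}{\delta m}\le\frac{\ln C_3+6}{C_3}.$$

For large $C_3$, the exponent is therefore at most $-c\delta m/2\le\ln\varepsilon$. □

Theorems 2.2 and 2.8 prove (1.4). The proof of Theorem 2.8 uses only that $W$ and $T$ are Hermitian. After scaling, it therefore applies to SHSS for any matrix whose Hermitian part $H\succ0$ has condition number at most $\kappa$ and whose skew-Hermitian part $S$ satisfies $\rho(H^{-1}S)\le\tau$.

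Our last result measures the benefit of the rotation in the semidefinite setting of [4].

**Corollary 2.9.** *Consider the systems with $I\preceq W\preceq\kappa I$ and $0\preceq T\preceq\tau W$.*

(i) *The optimal worst-case step count of SHSS with variable positive shifts satisfies (1.4).*

(ii) *The constant parameters $t=\tan(\frac12\arctan\tau)<1$ and $\alpha=(1-t)/2$ give*

$$\|e^{(k)}\|\le\sqrt{(1+\tau)\kappa}\,\Big(\frac{1+t}{2}\Big)^k\|e^{(0)}\|.$$

**Proof.** (i) When $t_k=0$, we have $|m_+|=|m_-|$. So Theorem 2.2 remains true with $T=\tau W$. The upper bound is Theorem 2.8.

(ii) Put $\mathscr H=W+tT$, so that $I\preceq\mathscr H\preceq(1+\tau)\kappa I$. Since $\tau=2t/(1-t^2)$, we have $-t\mathscr H\preceq T-tW\preceq t\mathscr H$. In the norm $\|\mathscr H^{1/2}\cdot\|$, the iteration matrix has norm at most

$$\|\alpha(\alpha I+\mathscr H)^{-1}\|+t\,\|(\alpha I+\mathscr H)^{-1}\mathscr H\|\le\alpha+t=\frac{1+t}{2}.\qquad\square$$

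## 3. Numerical results

This section evaluates the formulas above and reports no machine experiments. Table 1 is computed from $\tau=(\sec(\pi s/2))^{1/s}$. For every $\tau>1$, the bound of [2,4] has worst-case exponent $2$, and the best constant parameters have exponent $1$.

**Table 1.** The optimal exponent of $\kappa$ for variable parameters.

| $\tau$ | 1.132 | 1.373 | 1.540 | 2 | 2.828 | 3.599 | 7.856 |
|---|---|---|---|---|---|---|---|
| $s(\tau)$ | 1/10 | 1/4 | 1/3 | 1/2 | 2/3 | 3/4 | 9/10 |

**Example 1.** Consider $-\nabla\cdot((1+\mathrm ia)\nabla U)=f$ on the unit square, with Dirichlet conditions and a real coefficient satisfying $|a|\le2$. Use the conservative five-point scheme with mesh size $h$. Then $W$ and $T$ are sums of the same semidefinite edge matrices, with weights $1$ and $a$, and in general they do not commute.

After scaling, (1.2) holds with $\tau=2$ and $\kappa=O(h^{-2})$. Up to logarithmic factors, the bound of [2,4] guarantees a fixed error reduction in $O(h^{-4})$ steps, and Theorem 2.8 guarantees it in $O(h^{-1})$ steps.

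**Example 2.** Take the scalar system $W=\kappa$, $T=\tau\kappa$. Each SHSS step with $\alpha_k\le(\sqrt\tau-1)\kappa$ increases the error by a factor of at least $\sqrt\tau$. For large $\kappa$, the sequence (2.5) begins with at least $cm\kappa^s$ such steps. The error thus grows by a factor of at least $\exp(cm\kappa^s)$ before it decays. For this reason, we do not propose (2.5) as a solver in fixed precision. Its role is to show that the exponent of the lower bound cannot be raised.

## 4. Conclusions

On the class (1.2) with $\tau>1$, we determined the optimal exponent of $\kappa$ for the P-SHSS method with variable positive shifts and rotations that preserve definiteness. In exact arithmetic, it is the root $s\in(0,1)$ of $\tau^s\cos(\pi s/2)=1$. Adaptive parameter choices cannot lower it, and noncommutativity of $W$ and $T$ does not raise it. For semidefinite $T$, the same exponent measures the worst-case advantage of P-SHSS over SHSS with optimal variable shifts.

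We have not determined whether the logarithmic factors in (1.4) are necessary for noncommuting matrices, or whether the exponent can be attained with only polynomial transient growth.
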